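# Minimum-Ripple Steady States of Generic Stable Switched Affine Systems Are Limit Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit cycle finite control set model predictive control (FCS-MPC) stabilizes a steady state whose period is chosen in advance. We ask whether this restriction increases the attainable ripple. We consider switched affine systems with invertible state matrices that are uniformly stable along the allowed switching sequences. All admissible steady states, periodic or not, are compared through finitely many output peaks. The results hold for almost every damping factor, input matrix and output matrix, and for state constraint bounds outside a set of Hausdorff dimension zero. We prove that a Pareto optimal steady state is a limit cycle if and only if its trade-offs between peaks are bounded. A trade-off bound $M$ forces a period of at most $M^{o(1)}$. In particular, the least peak-to-peak ripple is attained by finitely many limit cycles and by no other steady state, and a finite test certifies an optimal period. Examples show that neither exceptional set can be removed.

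## 1. Introduction

A converter with finitely many switch positions usually cannot hold its output constant. Classical FCS-MPC theory therefore guarantees convergence to a bounded set [1]. A more recent approach selects a limit cycle and stabilizes it, by a switching rule [2,3] or by predictive control [4,5]. Xu and Lazar [5] give periodic terminal costs and sets for this purpose, for switched affine systems with state constraints.

In [5] the period $p$ is fixed first, and the cycle is optimized afterwards. The motivation is steady-state quality, which the amplifier study [4] reports as peak-to-peak ripple. This raises a question: *if ripple is the criterion and $p$ is free, is there a best limit cycle?* Longer cycles might keep improving, and an aperiodic steady state might beat all of them.

The concern is real. For an open set of first-order systems, some aperiodic steady states stay in an output band that contains no limit cycle (Section 5). Pareto optimality of the upper and lower peaks therefore does not imply periodicity.

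We identify what does. We assume invertible state matrices and uniform stability along the allowed input sequences. For almost every damping factor, input matrix and output matrix, and for feasible constraints with bounds outside a set of Hausdorff dimension zero, we prove the following.

- *(i)* A Pareto optimal steady state is periodic if and only if it has bounded trade-offs in the sense of Geoffrion [6]. It is then isolated, and its period is smaller than any power of the trade-off bound, up to a constant (Theorem 8).
- *(ii)* Every positively weighted sum of peak-to-peak ripples is minimized by finitely many limit cycles and nothing else. No weights are exceptional. Any trajectory that comes close enough to the optimum has an eventually periodic input (Corollary 9).

We also give a terminating test for optimality over all periods, and check that the optimal cycles admit the terminal ingredients of [5].

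**Remark 1.** The closest result we know is due to Moreira [7]. For typical functions on a surface horseshoe, he shows that the least possible maximum along an orbit is isolated and attained by a periodic orbit. We borrow his plan: show that the optimal orbits form a small set, show that the function separates points of this set, and close a piece of orbit to lower the maximum. His theorem concerns one peak, whereas ripple involves at least two, which are active together. It can then be impossible to lower all peaks by closing an orbit. Our main step, Proposition 7, lowers one peak by exponentially more than it raises the others. We also allow any state dimension and perturb only finitely many parameters.

**Remark 2.** Typical periodicity is known for time-average costs in infinite-dimensional spaces of functions [8,9]. Those results do not concern peaks, and ours do not concern averages such as the mean-error cost of [5].

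Section 2 formulates the problem and Section 3 proves the main results. Section 4 treats computation, Section 5 gives examples, and Section 6 concludes.

**Notation and basic definitions.** A *word* is a finite string over the control set $\mathbb U$, and a *past* is a left-infinite string. The past of $u\in\mathbb U^{\mathbb Z}$ at time $k$ is $(\dots,u(k-2),u(k-1))$. A word *ends at* $k$ if it is a suffix of that past. The *match* of two pasts is the length of their longest common suffix. The periodic repetition of a word $w$ is $w^{\mathbb Z}$.

A *subshift* is a closed shift-invariant set $\Sigma\subseteq\mathbb U^{\mathbb Z}$. Its set of pasts is $\Sigma^-$, its number of words of length $k$ is $N_k(\Sigma)$, and its entropy is $\operatorname{ent}\Sigma=\lim_k k^{-1}\log N_k(\Sigma)$. Let $\Sigma^{[L]}$ consist of the sequences whose words of length $L$ all occur in $\Sigma$. If $\Sigma=\Sigma^{[L]}$ for some $L$, then $\Sigma$ is a *subshift of finite type* (SFT). Since $\operatorname{ent}\Sigma^{[L]}\le L^{-1}\log N_L(\Sigma)$, we have $\operatorname{ent}\Sigma^{[L]}\to\operatorname{ent}\Sigma$. Norms are Euclidean, vector inequalities are componentwise, and $\lesssim$ hides a constant factor.

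## 2. Preliminaries

Consider the system
$$x(k+1)=A(u(k))x(k)+b(u(k)),\qquad y(k)=Cx(k).$$
The control set $\mathbb U\subset\mathbb R^{n_u}$ has $N_s\ge2$ elements. The state is constrained to a polytope $\mathbb X=\{x:Hx\le d\}$, where the rows $H_i$ are nonzero. For a word $w=w_1\cdots w_k$, put $A_w=A(w_k)\cdots A(w_1)$.

We fix nominal data $A^0(u),b^0(u)$ and study the family
$$A(u)=\rho A^0(u),\qquad b(u)=b^0(u)+Bu. \tag{1}$$
"Almost every" refers to Lebesgue measure on $(\rho,B,C)\in(0,1]\times\mathbb R^{n_x\times n_u}\times\mathbb R^{n_y\times n_x}$. A linear plant with a quantized input remains one throughout this family.

**Assumption 1.** Every $A^0(u)$ is invertible. Input sequences are restricted to an SFT $\mathcal S$. There are $K\ge1$ and $\lambda=e^{-\chi}<1$ such that $\|A^0_w\|\le K\lambda^{|w|}$ for all words $w$ of $\mathcal S$.

For a system that is stable under arbitrary switching, take $\mathcal S=\mathbb U^{\mathbb Z}$. Other choices can impose dwell times, or exclude words that the state constraints already forbid.

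### 2.1 Steady states and their peaks

Each $u\in\mathcal S$ has a unique bounded two-sided state trajectory, so we call $u$ a *steady state*. The state after a past $\omega=(\dots,\omega_{-2},\omega_{-1})$ is
$$x(\omega)=\sum_{j\ge0}A_{\omega[j]}\,b(\omega_{-j-1}),$$
where $\omega[j]$ is the suffix of length $j$. A steady state is *admissible* if all its states lie in $\mathbb X$. Periodic steady states are the limit cycles.

Fix nonzero rows $\gamma_1,\dots,\gamma_m$ and put $g_i=\gamma_iC$. The *peak vector* $\pi(u)\in\mathbb R^m$ has entries
$$\pi_i(u)=\sup_{k\in\mathbb Z}g_ix(k).$$
For a scalar output and $\gamma_1=1$, $\gamma_2=-1$, the peak-to-peak ripple is $\pi_1+\pi_2$.

**Definition 1.** An admissible steady state with peak vector $h$ is *efficient* if every admissible $u$ with $\pi(u)\le h$ has $\pi(u)=h$. For $M\ge1$, it is *$M$-efficient* if every admissible $u$ satisfies
$$\max_i\,(h_i-\pi_i(u))\le M\max\{0,\ \max_j(\pi_j(u)-h_j)\}. \tag{2}$$
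We use the same terms for $h$.

The differences on the left of (2) are *gains*, and those on the right are *losses*. Every $M$-efficient steady state is efficient.

### 2.2 Basic estimates

If $\omega=\tilde\omega s$ and $\omega'=\tilde\omega's$ belong to $\mathcal S^-$, then
$$x(\omega)-x(\omega')=A_s\big(x(\tilde\omega)-x(\tilde\omega')\big),\qquad |x(\omega)-x(\omega')|\lesssim\|A_s\|\lesssim\lambda^{|s|}. \tag{3}$$

Put $\sigma(s)=-\log\|A_s\|$. Choose $\chi'\ge\chi$ so that all singular values of all $A(u)$ are at least $e^{-\chi'}$. If $s'$ is a subword of a word $s$ of $\mathcal S$, then
$$\chi(|s|-|s'|)-2\log K\le\sigma(s)-\sigma(s')\le\chi'(|s|-|s'|). \tag{4}$$

Let $\Omega(h)$ be the subshift of admissible steady states with $\pi(u)\le h$. If $h_n\to h$ and $u_n\in\Omega(h_n)$, every limit point of $(u_n)$ lies in $\Omega(h)$. By compactness, for each $L$,
$$\Omega(h')\subseteq\Omega(h)^{[L]}\quad\text{for all $h'$ near $h$.} \tag{5}$$

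Suppose that a word $z$ of length $L$ ends at times $k_1<k_2$ in $u\in\mathcal S$. The *loop with junction $z$* is $v^{\mathbb Z}$, where $v=u(k_1)\cdots u(k_2-1)$. For $1\le t\le k_2-k_1$, let $\xi_t$ be the past of $u$ at $k_1+t$, and let $\omega_t$ be the corresponding past of the loop. Since $zv$ ends with $z$, so does $\cdots vvv$. Hence
$$\xi_t\text{ and }\omega_t\text{ share the suffix }z_t:=zv_1\cdots v_t\text{ of length }L+t. \tag{6}$$
In particular, the loop lies in $\mathcal S$ when $L$ is large.

## 3. Periodicity of optimal steady states

### 3.1 Generic separation

The first lemma is a transversality estimate of the kind used for random power series [10].

**Lemma 1.** Let $\mathcal P$ be a compact set of parameters $(\rho,B)$. There is $\alpha\in(0,1)$ such that
$$\operatorname{Leb}\{(\rho,B)\in\mathcal P:\ |e(x(\omega)-x(\omega'))|\le\delta\}\lesssim\delta^\alpha,$$
uniformly over $\delta>0$, unit rows $e$, and pasts $\omega,\omega'\in\mathcal S^-$ with different last letters.

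*Proof.* Assume $\delta\le1$. Choose the largest entries in modulus, $e_r$ of $e$ and $(\omega_{-1}-\omega'_{-1})_s$ of $\omega_{-1}-\omega'_{-1}$. The quantity $e(x(\omega)-x(\omega'))$ is affine in $B_{rs}$. Its slope is a power series $F(\rho)=\sum_jF_j\rho^j$ with $|F_j|\lesssim\lambda^j$ and $|F_0|\gtrsim1$.

Fix $1<R<1/\lambda$. Jensen's formula on a slightly larger disc bounds the number of zeros $\zeta_i$ of $F$ in $|\rho|<R$ by a constant $n_0\ge1$. Divide $F$ by the Blaschke product of these zeros. The quotient is zero-free, bounded, and bounded below at $0$. Harnack's inequality bounds its modulus below on $[0,1]$. Thus $|F(\rho)|\gtrsim\prod_i|\rho-\zeta_i|$ on $[0,1]$.

It follows that $|F(\rho)|>\delta^{1/2}$ outside a set of measure $\lesssim\delta^{1/(2n_0)}$. For such $\rho$, the entry $B_{rs}$ is confined to an interval of length $2\delta^{1/2}$. ∎

**Lemma 2.** For almost every $(\rho,B,C)$ the following hold.

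(a) There is $\kappa\in(0,1)$ with this property. Let $\Sigma\subseteq\mathcal S$ be a nonempty SFT, let $f$ be one of the rows $H_i,g_i$, and let $a\in\mathbb R$. Let $T_k$ count the words of length $k$ that are suffixes of some $\omega\in\Sigma^-$ with $|fx(\omega)-a|\le\lambda^k$. Then
$$\limsup_k k^{-1}\log T_k\le(1-\kappa)\operatorname{ent}\Sigma.$$

(b) For each $\varepsilon>0$ there is $\eta>0$ with this property. For every SFT $\Sigma\subseteq\mathcal S$ with $\operatorname{ent}\Sigma<\eta$, there is $c>0$ such that
$$|g_i(x(\omega)-x(\omega'))|\ge c\lambda^{\varepsilon|s|}\|A_s\|$$
for all $i$ and all distinct $\omega,\omega'\in\Sigma^-$ with longest common suffix $s$.

*Proof.* There are countably many SFTs, and rational $\varepsilon$ suffice. We may therefore fix $\Sigma$, $\varepsilon$ and a compact parameter set, on which we choose $\chi'$ uniformly. For each word $w$ of $\Sigma$, fix a past $\omega_w\in\Sigma^-$ ending with $w$. By (1), the unit row $fA_s/|fA_s|$ does not depend on $(\rho,B)$.

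(a) Fix $f\ne0$. By (3), any two words $w,w'$ counted by $T_k$ satisfy
$$|f(x(\omega_w)-x(\omega_{w'}))|\le c_1\lambda^k, \tag{7}$$
with $c_1$ independent of $a$. Put $\kappa_0=\chi/(2\chi')$. Consider pairs whose longest common suffix $s$ is shorter than $\kappa_0k$. For these, $|fA_s|\ge|f|\lambda^{k/2}$. By (3) and Lemma 1, each satisfies (7) on a parameter set of measure $\lesssim\lambda^{\alpha k/2}$.

Markov's inequality and the Borel–Cantelli lemma show that, almost surely, at most $N_k(\Sigma)^2\lambda^{\alpha k/4}$ such pairs satisfy (7) for large $k$. In every other pair, $w$ determines the last $\lceil\kappa_0k\rceil$ letters of $w'$. Hence, for all $a$ at once,
$$T_k^2\le N_k(\Sigma)^2\lambda^{\alpha k/4}+T_kN_{k-\lceil\kappa_0k\rceil}(\Sigma).$$
This gives $T_k\le N_k(\Sigma)\lambda^{\alpha k/8}+N_{k-\lceil\kappa_0k\rceil}(\Sigma)$. Take $\kappa=\min\{\kappa_0,\alpha\chi/(8\log N_s)\}$. Fubini's theorem handles $f=\gamma_iC$.

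(b) The map $C\mapsto\gamma_iC$ is linear and onto, so it suffices to treat almost every row $g$ in a ball. The rows with $|gA_s|\le\delta^{1/2}\|A_s\|$ lie in a slab of measure $\lesssim\delta^{1/2}$. Apply Lemma 1 to the other rows. For a fixed pair of pasts with longest common suffix $s$, this gives
$$\operatorname{Leb}\{(\rho,B,g):|g(x(\omega)-x(\omega'))|\le\delta\|A_s\|\}\lesssim\delta^{\alpha/2}.$$

For $j\ge1$ and $0\le\ell\le j/\varepsilon$, let $E_{\ell,j}$ be the event that some pair with match $\ell$ satisfies $|g(x(\omega)-x(\omega'))|\le\lambda^j\|A_s\|$. Replace both pasts by the representatives of their last $\ell+j$ letters. This changes the left side by $\lesssim\lambda^j\|A_s\|$. Therefore
$$\operatorname{Leb}E_{\ell,j}\lesssim N_{\ell+j}(\Sigma)^2\lambda^{\alpha j/2}.$$
These bounds are summable over $\ell,j$ if $2\eta(1+1/\varepsilon)<\alpha\chi/2$. Almost surely, no event with $j\ge j_0$ occurs, for some $j_0\ge1$. For a pair with match $\ell$, take $j=j_0+\lceil\varepsilon\ell\rceil$. ∎

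From now on, fix $(\rho,B,C)$ as in Lemma 2. Define
$$Z=\bigcap_{\eta>0}\ \bigcup_{\substack{\Sigma\subseteq\mathcal S\text{ an SFT}\\ \operatorname{ent}\Sigma<\eta}}\ \bigcup_i H_i\,x(\Sigma^-).$$
By (3), the set $H_ix(\Sigma^-)$ is covered by $N_k(\Sigma)$ intervals of length $\lesssim\lambda^k$. Its dimension is thus at most $\operatorname{ent}\Sigma/\chi$, so $Z$ has Hausdorff dimension zero.

**Assumption 2.** An admissible steady state exists, and no entry of $d$ lies in $Z$.

Unlike in [5], the existence of an admissible limit cycle is not assumed.

### 3.2 Entropy of the efficient steady states

Let $E$ be the closure of the set of efficient peak vectors, and put $\Theta=\bigcup_{h\in E}\Omega(h)$. The set $E$ is compact, so $\Theta$ is a subshift.

**Lemma 3.** We have $\operatorname{ent}\Theta=0$, and $x(\Theta^-)$ is a compact subset of $\operatorname{int}\mathbb X$. There is a nondecreasing function $\psi(\ell)=o(\ell)$ such that
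$$|g_i(x(\omega)-x(\omega'))|\ge e^{-\sigma(s)-\psi(|s|)} \tag{8}$$
for all $i$ and all distinct $\omega,\omega'\in\Theta^-$ with longest common suffix $s$.

*Proof.* Fix $h\in E$. Write the inequalities $Hx\le d$ and $g_ix\le h_i$ together as $f_ix\le a_i$. No limit cycle satisfies all of them strictly, since it would dominate the efficient vectors near $h$.

Let $\mu$ be an ergodic measure on $\Omega(h)$. For $\mu$-almost every $u$, every word of $u$ recurs to the right. We claim that the slack $\min_i(a_i-f_ix(k))$ of such a $u$ is at most $\lambda^k$ for infinitely many $k\ge0$.

Otherwise the slack exceeds $\lambda^k$ for all $k\ge k_1$. Form a loop starting at $k_1$ with a junction of length $L$. By (3) and (6), each $f_ix(\omega_t)$ differs from $f_ix(\xi_t)$ by $\lesssim\lambda^{L+t}$. For large $L$ this is less than $\lambda^{k_1+t}$. The loop then satisfies all inequalities strictly, a contradiction.

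Let $\Sigma=\Omega(h)^{[L]}\subseteq\mathcal S$. By the claim, $u(0)\cdots u(k-1)$ is infinitely often among the words counted in Lemma 2(a) for the pairs $(f_i,a_i)$. By the Shannon–McMillan–Breiman theorem [11], its cylinder has measure $e^{-k\operatorname{ent}\mu+o(k)}$. The Borel–Cantelli lemma therefore forces $\operatorname{ent}\mu\le(1-\kappa)\operatorname{ent}\Sigma$. The entropy of a subshift is the supremum of the entropies of its ergodic measures [11]. Taking this supremum and letting $L\to\infty$ gives
$$\operatorname{ent}\Omega(h)\le(1-\kappa)\operatorname{ent}\Omega(h).$$
Thus $\operatorname{ent}\Omega(h)=0$.

By (5) and compactness of $E$, for every $\eta>0$ the set $\Theta$ lies in finitely many SFTs of entropy below $\eta$. Hence $\operatorname{ent}\Theta=0$, and the SFTs $\Theta^{[L]}$ have arbitrarily small entropy. Lemma 2(b) now gives (8). Also $H_ix(\Theta^-)\subseteq Z$, so no state constraint is active on $\Theta^-$. ∎

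### 3.3 Trading one peak against the others

Let $h$ be efficient and put $\Omega=\Omega(h)$. All constants in this subsection are independent of $h$.

By compactness and (8), exactly one past $\omega^i\in\Omega^-$ has $g_ix(\omega^i)=h_i$. We call it the $i$-th *peak past*. For $\xi\in\Omega^-$, let $\ell_i(\xi)$ be its match with $\omega^i$. The finite values of $\ell_i$ on $\Omega^-$ are the *branch lengths* of $i$.

**Lemma 4.** Every suffix of every peak past occurs with bounded gaps in every sequence of $\Omega$.

*Proof.* Otherwise compactness gives $u\in\Omega$ that avoids some suffix of $\omega^i$. The closure of the set of pasts of $u$ then omits $\omega^i$. Thus $\pi_i(u)<h_i$, contradicting efficiency. ∎

**Lemma 5.** Consider a loop taken from $\Omega$, with junction $z$ of length $L$.

(a) If $L$ is large, the loop is admissible. Moreover, for all $j$ and $t$,
$$|g_j(x(\omega_t)-x(\xi_t))|\lesssim e^{-\sigma(z_t)}\lesssim e^{-\sigma(z)-\chi t}.$$
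In particular, its losses are $\lesssim e^{-\sigma(z)}$.

(b) Let $\delta>0$, and let $L$ be large in terms of $\delta$. If $\ell=\ell_j(\xi_t)\le\min\{2L,\ L+t-\delta L\}$, then
$$h_j-g_jx(\omega_t)\ge\tfrac12e^{-\sigma(\omega^j[\ell])-\psi(2L)}.$$

*Proof.* Part (a) follows from (3), (4), (6) and Lemma 3.

For (b), inequality (8) gives $h_j-g_jx(\xi_t)\ge e^{-\sigma(\omega^j[\ell])-\psi(2L)}$. The word $\omega^j[\ell]$ is a suffix of $z_t$ and is shorter by at least $\delta L$. By (4), the error in (a) is $\lesssim e^{-\sigma(\omega^j[\ell])-\chi\delta L}$. Finally, $\psi(2L)=o(L)$. ∎

**Lemma 6.** There is $L_0$ with the following property. Let $w$ be a word of length $q$, and let $L\ge\max\{L_0,2q\}$. If every $\omega^j[2L]$ occurs in $w^{\mathbb Z}$, then $\Omega$ consists of the shifts of $w^{\mathbb Z}$.

*Proof.* Call a word *regular* if it occurs in $w^{\mathbb Z}$. Each regular word of length $L+q-1$ contains every regular word of length $L$. By Lemma 4, the latter words all occur with bounded gaps in every $u\in\Omega$.

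Suppose that $u\in\Omega$ is not a shift of $w^{\mathbb Z}$. Then some regular word $z$ of length $L$ ends at a time $k_1$ such that $zu(k_1)$ is not regular. Let $k_2$ be the next time at which $z$ ends, and form the loop. Let $r_t$ be the length of the longest regular suffix of $\xi_t$.

First, $r_t<t+q$. Otherwise $u(k_1)=u(k_1-q)$, and $zu(k_1)$ would be regular.

Second, $r_t<L+q$. Otherwise the first bound gives $t>L$, and $z$ ends at one of the times $k_1+t-q,\dots,k_1+t-1$. These lie strictly between $k_1$ and $k_2$.

Since $\omega^j[2L]$ is regular and $r_t<2L$, we get
$$\ell_j(\xi_t)\le r_t<\min\{t,L\}+L/2$$
for all $j,t$. By Lemma 5(b) with $\delta=1/2$, the loop lowers every peak. This contradicts efficiency. ∎

The next result is the main step. A long branch length gives a loop that lowers one peak. If that loop raises another peak by a comparable amount, we construct a second loop with a much better trade-off.

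**Proposition 7.** There is $\Lambda\ge1$ such that, for every $M$-efficient $h$, all branch lengths are at most $\Lambda(1+\log M)$.

*Proof.* Otherwise there are $M_n$-efficient vectors with branch lengths $L_n$ such that $1+\log M_n=o(L_n)$. We omit the index $n$, and all asymptotic statements refer to this sequence. In particular, $M=e^{o(L)}$.

Define two properties of indices.

- The index $i$ is *branching* if it has a branch length $L+o(L)$.
- We write $i\to j$ if, for some $t$ with $1\le t=o(L)$, deleting the last $t$ letters of $\omega^j$ leaves a past whose match with $\omega^i$ is at least $L-o(L)$.

These properties persist along subsequences, and there are finitely many of them. Pass to a subsequence on which as many as possible hold. Any of them that holds along a further subsequence then already holds. Some index is branching, and the relation $\to$ is transitive.

*Step 1: $i\to i$ is impossible.* Suppose $i\to i$. Then a suffix $z$ of $\omega^i$ of length $L-o(L)$ also ends $q$ letters earlier, where $1\le q=o(L)$. The corresponding loop is $w^{\mathbb Z}$ with $|w|=q$.

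By Lemma 5(a), its losses are at most $e^{-\chi L+o(L)}$. By (2), so are its gains. Using Lemma 5(a) again, for each $j$ there is $t$ with
$$h_j-g_jx(\xi_t)\le e^{-\chi L+o(L)}.$$
By (8) and (4), this requires $\ell_j(\xi_t)\ge\kappa_0L$, where $\kappa_0=\chi/(2\chi')\le1/2$. Since $z_t$ occurs in $w^{\mathbb Z}$, so does the suffix of length $\lfloor\kappa_0L\rfloor$ of each peak past.

By Lemma 6, $\Omega$ consists of the shifts of $w^{\mathbb Z}$. Distinct pasts in $\Omega^-$ then have match less than $q$. This contradicts the branch length $L$.

Thus $\to$ is a strict partial order. Choose a branching index $i$ such that no branching $j$ has $i\to j$. Changing $L$ by $o(L)$, we may assume that $L$ is a branch length of $i$. Put $z=\omega^i[L]$.

*Step 2: the first loop.* Choose $u\in\Omega$ and a time $k_2$ at which $\ell_i$ equals $L$. Let $k_1$ be the previous time at which $z$ ends, which exists by Lemma 4. In this loop, $\ell_i(\xi_t)\le L$ for all $t$.

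There is $\delta_1>0$ such that $\ell_i(\xi_t)\le L+t-\delta_1L$ for all $t$ and large $n$. Otherwise, along a subsequence, some $t=o(L)$ would have $\ell_i(\xi_t)=L-o(L)$. Since $z$ ends $t$ letters earlier, this would give $i\to i$.

By Lemma 5(b) and (4), the loop lowers peak $i$ by at least $e^{-\sigma(z)-o(L)}$. By (2), there are $j$ and $t_*\ge1$ with
$$g_jx(\omega_{t_*})-h_j\ge e^{-\sigma(z)-o(L)}.$$
Pass to a subsequence on which $j$ is fixed. Lemma 5(a) gives $t_*=o(L)$. The conclusion of Lemma 5(b) fails at $(j,t_*)$, so its hypothesis eventually fails for every $\delta>0$. Hence
$$\ell_j(\xi_{t_*})\ge L-o(L). \tag{9}$$
This shows $i\to j$.

*Step 3: the second loop.* By the choice of $i$, the index $j$ is not branching along any subsequence. So there is $\delta\in(0,1)$ such that, for large $n$, it has no branch length in $[(1-\delta)L,(1+\delta)L]$.

By (9), $\ell_j(\xi_{t_*})>(1+\delta)L\ge L+t_*+1$. Therefore $\omega^j$ ends with $cz\tau$, for a letter $c$ and a word $\tau$ of length $t_*$. The gap in the branch lengths then gives
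$$\text{every }\xi\in\Omega^-\text{ with }\ell_j(\xi)\ge(1-\delta)L\text{ ends with }cz\tau. \tag{10}$$

Since $L$ is a branch length of $i$, the word $z$ occurs in $\Omega$ after two different letters. Choose an occurrence that is not preceded by $c$. Form a new loop from this occurrence to the next occurrence of $z$, and reuse the notation $k_1,k_2,\xi_t$.

We claim that $\ell_j(\xi_t)<(1-\delta)L$ for all $t$ when $n$ is large. If not, (10) shows that $cz$ ends at the time $k=k_1+t-t_*$, and $k_1-t_*<k<k_2$. The choice of occurrence excludes $k=k_1$, and the choice of $k_2$ excludes $k>k_1$. So $z$ ends at two times less than $t_*$ apart, and has a period $o(L)$. If this happened for infinitely many $n$, we would have $i\to i$. This proves the claim.

For $\ell<(1-\delta)L$, the word $\omega^j[\ell]$ is a suffix of $z\tau$. By (4),
$$\sigma(\omega^j[\ell])\le\sigma(z\tau)-\chi\delta L+O(1)\le\sigma(z)-\chi\delta L+o(L).$$
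By Lemma 5(b), the new loop lowers peak $j$ by at least $e^{-\sigma(z)+\chi\delta L-o(L)}$. Its losses are $\lesssim e^{-\sigma(z)}$. Thus (2) requires $M\ge e^{\chi\delta L-o(L)}$, contradicting $M=e^{o(L)}$. ∎

### 3.4 Main results

**Theorem 8.** Let Assumption 1 hold, and fix $H$ and $\gamma_1,\dots,\gamma_m$. For almost every $(\rho,B,C)$ there is a set $Z\subset\mathbb R$ of Hausdorff dimension zero such that the following hold for every $d$ satisfying Assumption 2.

*(i)* An efficient steady state is periodic if and only if it is $M$-efficient for some $M$.

*(ii)* Every efficient limit cycle $u^*$ is isolated: for some $\delta>0$, the only admissible steady states with $\pi(u)\le\pi(u^*)+\delta\mathbf 1$ are the shifts of $u^*$.

*(iii)* For every $\varepsilon>0$ there is $c_\varepsilon$ such that, for all $M\ge1$, every $M$-efficient steady state has period at most $c_\varepsilon M^\varepsilon$.

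*Proof.* Let $h$ be $M$-efficient, and put $L_*=\lfloor\Lambda(1+\log M)\rfloor+1$. By Proposition 7, $\omega^1$ is the only past in $\Omega(h)^-$ that ends with $\omega^1[L_*]$. By Lemma 4, every $u\in\Omega(h)$ has past $\omega^1$ at arbitrarily late times. Hence $\omega^1$ is periodic, and $\Omega(h)$ is a single periodic orbit. Let $p$ be its least period.

Put $L=\Lambda'L_*$, with $\Lambda'$ a large integer constant. Suppose that a word of length $L$ ends at times $k_1<k_2<k_1+p$. Consider the loops from $k_1$ to $k_2$ and from $k_2$ to $k_1+p$. In one of them no $\xi_t$ equals $\omega^1$, so $\ell_1(\xi_t)<L_*$ for all $t$.

By (8), (4) and Lemma 5(a), that loop lowers peak 1 by at least
$$e^{-\chi'L_*-\psi(L_*)}-O(e^{-\chi L}),$$
while its losses are $O(e^{-\chi L})$. Since $\log M\le L_*$ and $\psi(L_*)\lesssim L_*$, this contradicts (2) for a choice of $\Lambda'$ independent of $h$ and $M$. Therefore $p\le N_L(\Theta)$. As $\operatorname{ent}\Theta=0$, this proves *(iii)* and the "if" part of *(i)*.

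Conversely, let $u^*=w^{\mathbb Z}$ be efficient, with peak vector $h$. It attains its peaks, so all peak pasts are pasts of $u^*$. By Lemma 6, $\Omega(h)$ is the orbit of $u^*$. A periodic orbit is an SFT, so (5) gives *(ii)*. Every other admissible steady state then has a loss greater than $\delta$. Gains are bounded, so (2) holds for some $M$. ∎

Now let $W:\mathbb R^m\to\mathbb R$ be continuously differentiable, with
$$0<\beta_1\le\partial W/\partial h_i\le\beta_2\quad\text{for all }i. \tag{11}$$
This includes every positively weighted sum of the peak-to-peak ripples of the outputs.

**Corollary 9.** In the setting of Theorem 8, the following hold for every $W$ satisfying (11).

*(i)* The cost $W(\pi(u))$ attains its minimum $W^*$ over all admissible steady states. The minimizers are finitely many limit cycles in $\operatorname{int}\mathbb X$, each of period at most $c_\varepsilon(m\beta_2/\beta_1)^\varepsilon$.

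*(ii)* For some $\Delta>0$, every other admissible steady state costs at least $W^*+\Delta$.

*(iii)* Consider any forward trajectory in $\mathbb X$ whose input words all occur in $\mathcal S$, and put $h_i=\limsup_k g_ix(k)$. Then $W(h)\ge W^*$. If $W(h)<W^*+\Delta$, the input eventually coincides with a minimizer, and the state converges exponentially to that limit cycle.

*Proof.* *(i)* The cost is lower semicontinuous on a compact set, so it has a minimizer. Suppose a competitor has largest gain $G>0$, and let $D\ge0$ be the maximum on the right of (2). The mean value theorem gives $0\le-\beta_1G+m\beta_2D$. So each minimizer is $(m\beta_2/\beta_1)$-efficient. Apply Theorem 8 and Lemma 3.

*(ii)* Let $P$ be a common period of the minimizers. Suppose that non-minimizers $u_n$ have costs tending to $W^*$. There are finitely many $P$-periodic sequences, so for large $n$ we can shift $u_n$ to have $u_n(0)\ne u_n(P)$. A limit point is then a minimizer that is not $P$-periodic, a contradiction.

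*(iii)* By Assumption 1, every limit of forward shifts of the input lies in $\Omega(h)$. This gives $W(h)\ge W^*$. If $W(h)<W^*+\Delta$, all these limits are minimizers. Hence $u(k+P)=u(k)$ for all large $k$, and the input ends in a minimizer. Assumption 1 gives exponential convergence. ∎

Thus a controller that guarantees a sufficiently good ripple bound already enforces a limit cycle, however it was designed.

## 4. Computation of the optimal limit cycle

### 4.1 A stopping test for the period

The constants in Theorem 8 are not explicit, but they are not needed to recognize the optimum. Take $L$ large enough that $\mathcal S=\mathcal S^{[L]}$. Let $\overline W_L$ be the least cost of an admissible limit cycle of period at most $L$, or $\infty$ if there is none.

For a word $w$ of length $L$, let $\hat x(w)$ be the state that it produces from the origin. Every $\omega\in\mathcal S^-$ ending with $w$ satisfies
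$$|x(\omega)-\hat x(w)|\le e_L:=\frac{K^2\lambda^L\max_u|b(u)|}{1-\lambda}.$$
For $u\in\mathcal S$, put $\underline\pi_i(u)=\max_w g_i\hat x(w)-|g_i|e_L$, where $w$ ranges over the words of length $L$ in $u$. Call $u$ a *candidate* if $W(\underline\pi(u))\le\overline W_L$ and all these words satisfy $H_i\hat x(w)\le d_i+|H_i|e_L$ for all $i$. The test *passes* if every candidate has period at most $L$.

The vector $\underline\pi$ takes finitely many values, so the candidates are the two-sided paths in finitely many finite graphs. After deleting edges that lie on no such path, one checks whether each graph consists of disjoint cycles of length at most $L$. This is a finite computation, although its size is exponential in $L$.

**Lemma 10.** In the setting of Corollary 9, the test passes for all large $L$. Whenever it passes, $\overline W_L=W^*$.

*Proof.* Since $\underline\pi\le\pi$, every minimizer is a candidate. This proves the second claim.

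Let $P$ be a common period of the minimizers. For $L\ge P$ we have $\overline W_L=W^*$. If the test fails for infinitely many $L$, there are candidates $u_L$ with $u_L(0)\ne u_L(P)$. As $e_L\to0$, any limit point is admissible and costs at most $W^*$. It is not $P$-periodic, a contradiction. ∎

### 4.2 Terminal ingredients

Let $\overline A_j$ and $\overline x(j)$ be the state matrices and states of an optimal cycle, and let $Q\succ0$. Put $\Phi_{j,k}=\overline A_{j+k-1}\cdots\overline A_j$, with $\Phi_{j,0}=I$. By Assumption 1, the series $P_j=\sum_{k\ge0}\Phi_{j,k}^\top Q\Phi_{j,k}$ converges, and
$$\overline A_j^\top P_{j+1}\overline A_j-P_j+Q=0.$$
The cycle lies in $\operatorname{int}\mathbb X$. For small $r>0$, the ellipsoids $\{x:(x-\overline x(j))^\top P_j(x-\overline x(j))\le r\}$ therefore form a periodic invariant tube in $\mathbb X$. These are the terminal costs and sets required by the FCS-MPC scheme of [5].

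## 5. Illustrative Examples

**Example 1.** Let
$$x(k+1)=ax(k)+(1-a)u(k),\qquad u(k)\in\{0,1\},\quad 0<a<\tfrac12,$$
with peaks $\sup x$ and $\sup(-x)$.

First take $a=1/4$ and $\mathbb X=[0.01,0.78]$. The constraints exclude the words $11$, $101$ and $0000$. The admissible steady states are exactly the concatenations of $100$ and $1000$, so there are uncountably many. The cycle $100$ has ripple $5/7\approx0.714$, and the cycle $1000$ has ripple $63/85\approx0.741$. A sequence containing both blocks has ripple at least $195/256-1/84>0.749$. The optimum is thus an isolated cycle of period three.

Next let $a\in(0,1/2)$ be arbitrary. Bullett and Sentenac [12] show that each closed semicircle in $\mathbb R/\mathbb Z$ contains exactly one minimal invariant set of the doubling map, and that for some semicircles this is a Cantor set. Fix such a semicircle. It omits the fixed point $0$, so its endpoints have binary expansions $0.0c_1c_2\cdots$ and $0.1c_1c_2\cdots$.

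Read a past backwards as a binary expansion. Deleting its last letter corresponds to doubling, and $x(\omega)$ is strictly increasing in the lexicographic order. The two endpoints therefore define a band $[x_-,x_+]$ of width $1-a$. The Cantor set gives steady states in this band. No limit cycle lies in the band, because it would give a second minimal set in the semicircle.

This has two consequences.

- With $\mathbb X=[-2,2]$, minimizing the ripple inside the band yields an efficient steady state that is not periodic. This holds for every $a\in(0,1/2)$ and, after scaling, for all nonzero input and output gains. The trade-off condition in Theorem 8 is therefore needed.
- With $\mathbb X=[x_-,x_+]$, admissible steady states exist but admissible limit cycles do not. The exceptional set $Z$ cannot be removed.

**Example 2.** Keep the band of Example 1 with $a=1/4$, and let $r_0\in[3/8,5/8]$ be its midpoint. In steady state, $x\le1/4$ after input $0$ and $x\ge3/4$ after input $1$. Hence
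$$\zeta(k):=|x(k)-r_0|=(2u(k-1)-1)(x(k)-r_0).$$
The variable $\zeta$ obeys a scalar switched affine system with input $(u(k-1),u(k))$ and state coefficients $\pm1/4$. Consistent pairs form an SFT, so Assumption 1 holds.

Take the single peak $\sup\zeta$ and inactive state constraints. Some steady state has $\sup\zeta\le3/8$, but no limit cycle does. The minimizer is $1$-efficient and aperiodic. Thus "almost every" in Theorem 8 cannot be replaced by "every".

**Example 3.** Consider the buck-boost converter of [5], with the voltage constraint tightened to $17.5\le v_C\le19$ V. No constant input is admissible, while the period-six cycle reported there lies strictly inside the constraints.

The state matrices are invertible. In the stored-energy norm they are nonexpansive when $s_2=0$ and strictly contractive when $s_2=1$. Each step with $s_2=0$ lowers $v_C$ by $5/22$ V, so the constraints forbid seven such steps in a row. This remains true for nearby parameters and bounds.

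Assumption 1 therefore holds on the SFT that excludes these runs, and no admissible steady state is lost. For almost every nearby system in the family (1), and almost all nearby bounds, the least output ripple is attained by a limit cycle. The theorem does not decide the nominal parameter values themselves.

## 6. Conclusions

For generic switched affine systems satisfying Assumption 1, with feasible and nonexceptional constraint bounds, the Pareto optimal limit cycles are exactly the steady states with bounded trade-offs between peaks. Restricting the steady state to a limit cycle then costs nothing in peak-to-peak ripple, provided the period is chosen correctly. A finite test identifies such a period, and the resulting cycle admits the terminal ingredients of limit cycle FCS-MPC.

We leave open whether the period bound $M^{o(1)}$ can be improved to $O(1+\log M)$, and whether it suffices to choose only the sampling time generically.

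## References

[1] R. P. Aguilera, D. E. Quevedo, Stability analysis of quadratic MPC with a discrete input alphabet, *IEEE Trans. Automat. Control* 58 (2013).

[2] L. N. Egidio, H. R. Daiha, G. S. Deaecto, Global asymptotic stability of limit cycle and $H_2/H_\infty$ performance of discrete-time switched affine systems, *Automatica* 116 (2020) 108927.

[3] M. Serieye, C. Albea, A. Seuret, M. Jungers, Attractors and limit cycles of discrete-time switching affine systems: nominal and uncertain cases, *Automatica* (2023).

[4] D. Xu, S. Damsma, M. Lazar, On the steady-state behavior of finite-control-set MPC with an application to high-precision power amplifiers, arXiv:2205.15668.

[5] D. Xu, M. Lazar, Finite control set model predictive control with limit cycle stability guarantees, arXiv:2407.07615.

[6] A. M. Geoffrion, Proper efficiency and the theory of vector maximization, *J. Math. Anal. Appl.* 22 (1968).

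[7] C. G. Moreira, On the minima of Markov and Lagrange dynamical spectra, arXiv:1711.01565.

[8] G. Contreras, Ground states are generically a periodic orbit, *Invent. Math.* 205 (2016).

[9] W. Huang, O. Jenkinson, L. Xu, Y. Zhang, Typical periodic optimization for dynamical systems: symbolic dynamics, arXiv:2603.07224.

[10] B. Solomyak, On the random series $\sum\pm\lambda^n$ (an Erdős problem), *Ann. of Math.* 142 (1995).

[11] K. Petersen, *Ergodic Theory*, Cambridge University Press, 1983.

[12] S. Bullett, P. Sentenac, Ordered orbits of the shift, square roots, and the devil's staircase, *Math. Proc. Cambridge Philos. Soc.* 115 (1994).
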